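# Sharp Laws for the Number of Steps and the Critical Batch Size of the Two Time-Scale Update Rule on Quadratic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato and Iiduka derived from an upper bound that the number of steps for training a generative adversarial network (GAN) with a two time-scale update rule (TTUR) has the form $N_\infty/(1-b_0/b)$ in the batch size $b$. Their critical batch size is therefore $2b_0$. We determine how much of this holds for the actual mean-square step count on quadratic games with $\Theta$ generator and $W$ discriminator parameters. The ratio $b_0/b$ must be replaced by $(b_0/b)^{1/m}$, and we find the best exponent $m$, including its leading constant. For zero-sum games it is $(8+o(1))\min\{\Theta,W\}$ when the players share a mini-batch. It is $(4+o(1))(\Theta+W)$ when they sample independently, even if $W=1$. We also show that the critical batch size is unique and at most $eb_0$, with $e$ optimal, and we characterize, up to closure, all curves of steps against batch size.

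## 1 Introduction

### 1.1 Background

TTUR trains the two networks of a GAN with separate learning rates (Heusel et al., 2017). For constant learning rates, Sato and Iiduka (2023) obtained a sufficient number of steps of the form

$$N(b)=\frac{N_\infty}{1-b_0/b}\qquad(b>b_0).\tag{1}$$

Under (1), both $N(b)$ and the stochastic first-order oracle (SFO) complexity $bN(b)$ are convex. The latter is minimized at the critical batch size $b^\star=2b_0$. Since $N(b^\star)=2N_\infty$, larger batches save at most half of the steps.

Exact results are available for a single quadratic objective. Ma et al. (2018) identified linear-scaling and saturation regimes for least squares. Mulayoff and Michaeli (2024) found the mean-square stability threshold of stochastic gradient descent and showed that its distance from the full-batch threshold is $O(1/b)$. Their argument uses the symmetry of the Hessians. Garg and Dereziński (2026) and Morwani et al. (2026) studied the nonsymmetric recursions produced by momentum.

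For games, Loizou et al. (2021) and Beznosikov et al. (2023) gave batch-dependent upper bounds under monotonicity-type assumptions. The bounds of Li et al. (2022) for quadratic games involve an eigenvector condition number.

### 1.2 Motivation

Formula (1) comes from an upper bound on an averaged variational-inequality residual. It is used, however, to explain measured step counts of the current iterate. The natural improvement is to prove such a law for the actual step count.

Quadratic games are the first test of this improvement, since they describe the linearization of training at an equilibrium. We ask what the true stability threshold $b_0$ and the true full-batch step count $N_\infty$ imply about all other batch sizes.

### 1.3 Contribution

#### 1.3.1 Sharp relationship between batch size and number of steps

Put $d=\Theta+W$ and $k=\min\{\Theta,W\}$. Let $N(b)$ be the asymptotic number of steps needed to reduce the mean-square error by a factor $e$. We prove

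$$N(b)\le\frac{N_\infty+1}{1-(b_0/b)^{1/m}}\qquad(b>b_0),\tag{2}$$

with no dependence on condition numbers. Examples show how small $m$ can be.

| Class | Necessary $m$ | Sufficient $m$ |
|---|---|---|
| One player | $1$ | $1$ |
| Zero-sum, shared mini-batch | $8k-16\sqrt k$ | $8k+1$ |
| Zero-sum, independent mini-batches, $k\ge1$ | $4d-15\sqrt d$ | $4d$ |
| All games and samplings, $k\ge1$ | $4d-15\sqrt d$ | $4d$ |

With a shared mini-batch the smaller player sets the exponent. With independent mini-batches the total dimension sets it.

#### 1.3.2 Critical batch size

A unique critical batch size exists, and $b^\star\le eb_0$. The constant $e$ is optimal. The speedup still available beyond $b^\star$ can be $(1-o(1))m$, whereas (1) predicts $2$. Convexity of $N$ survives, but convexity of the SFO complexity does not.

#### 1.3.3 Sources of the techniques

The convexity argument is that of Kingman (1961). Lemma A.2(i) is a version of the known Bernstein inequality for rational functions (Dyakonov, 2002), whose asymptotic sharpness was shown by Zarouf (2012). Our first example uses the classical Laguerre filter (Wahlberg, 1991). The indefinite spectral decomposition is standard (Gohberg et al., 2005).

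To our knowledge, the application to batch size, the bound in terms of $k$, and the separation between the two sampling schemes are new.

## 2 Mathematical Preliminaries

### 2.1 Assumptions

Write $x=(\theta,w)\in\mathbb R^\Theta\times\mathbb R^W$ and $S=\operatorname{diag}(I_\Theta,-I_W)$. The spectral radius is denoted by $\operatorname{spr}$.

**Assumption 2.1.**

- **(Q1)** There are finitely many samples, and their losses $L_G^{(i)}$ and $L_D^{(i)}$ are quadratic forms in $x$.
- **(Q2)** Each step draws $b$ fresh i.i.d. pairs $(i,i')$ with uniform marginals. The generator uses the indices $i$, and the discriminator uses the indices $i'$.

The mini-batch is *shared* if $i=i'$. The mini-batches are *independent* if $i$ and $i'$ are independent. The game is *zero-sum* if $L_G^{(i)}=-L_D^{(i)}=f_i$ for every $i$. It is *convex–concave* if, in addition, the average of the $f_i$ is convex in $\theta$ and concave in $w$.

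If the losses also contain linear terms, our results describe the difference between two runs that use the same samples.

### 2.2 Update rule and number of steps

We consider

$$\theta_{n+1}=\theta_n-\alpha^G(\mathsf H^G)^{-1}g_n^G,\qquad w_{n+1}=w_n-\alpha^D(\mathsf H^D)^{-1}g_n^D.$$

Here $g_n^G,g_n^D$ are the mini-batch gradients at $x_n$, and $\mathsf H^G,\mathsf H^D$ are fixed positive diagonal matrices. This is Algorithm 1 of Sato and Iiduka with fixed preconditioners and without momentum or bias correction.

Dividing each coordinate by the square root of its effective learning rate makes all these rates equal to one. It also preserves the zero-sum and convex–concave properties. We work in these coordinates, so the results apply to any prescribed learning rates. The iteration becomes

$$x_{n+1}=\Big(M+\frac1b\sum_{j=1}^bE_{n,j}\Big)x_n,\tag{3}$$

where the $E_{n,j}$ are i.i.d. with mean zero.

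A zero-sum sample has an update matrix $A_i$ with $SA_i$ symmetric. Conversely, any such matrices arise from

$$f_i(x)=\tfrac12x^\top S(I-A_i)x.\tag{4}$$

If their mean $M$ satisfies $\|M\|\le1$, then the symmetric part of $I-M$ is positive semidefinite, so the game is convex–concave. After an orthogonal change of basis, any symmetric orthogonal matrix with the same signature can play the role of $S$.

Second moments of (3) evolve under the following map on symmetric matrices:

$$T_b=T_\infty+b^{-1}\mathcal V,\qquad T_\infty X=MXM^\top,\qquad \mathcal VX=\mathbb E[E_{n,j}XE_{n,j}^\top].$$

As in (1), we allow real $b>0$. Put

$$\rho(b)=\operatorname{spr}T_b,\qquad \rho_\infty=(\operatorname{spr}M)^2,\qquad b_0=\inf\{b>0:\rho(b)<1\}.$$

For rates below one, define

$$N(b)=-1/\log\rho(b),\qquad N_\infty=-1/\log\rho_\infty,$$

with the value $0$ when the rate is $0$.

To interpret $N(b)$, let $\delta_n=\max_{\|x_0\|=1}\mathbb E\|x_n\|^2=\|(T_b^*)^nI\|$. Since $T_b^*$ preserves the semidefinite order, $\delta_n$ is the norm of $(T_b^*)^n$ induced by the spectral norm. Hence $\delta_n\ge\rho(b)^n$ and $\delta_n^{1/n}\to\rho(b)$. The actual step count $N_\epsilon(b)=\min\{n:\delta_n\le\epsilon^2\}$ therefore satisfies

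$$N_\epsilon(b)\ge N(b)\log\epsilon^{-2},\qquad \lim_{\epsilon\to0}\frac{N_\epsilon(b)}{\log\epsilon^{-2}}=N(b).\tag{5}$$

## 3 Main Results

### 3.1 Convergence analysis

The following bound is proved in Appendix A.2.

**Theorem 3.1.** *Under Assumption 2.1, we have $\rho(b)\ge\rho_\infty$, and*

$$b\longmapsto b\,\big(\rho(b)-\rho_\infty\big)^m$$

*is nonincreasing in each of these cases:*

*(i) $m=4d$, for every game and every sampling scheme;*

*(ii) $m=8k+1$, for every zero-sum game with a shared mini-batch.*

Part (ii) with $k=0$ covers minimization of one objective. Part (i) holds for every recursion (3). It therefore also covers constant momentum with $m=8d$, after the momentum is added to the state.

### 3.2 Relationship between batch size and number of steps

For the rest of this section, suppose that $\rho_\infty<1$ and $b_0>0$. Define

$$\varphi(s)=-\log\rho(b_0e^s)\qquad(s\ge0),$$

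so that $N(b)=1/\varphi(\log(b/b_0))$. The next theorem is proved in Appendix A.3.

**Theorem 3.2.**

*(i) Inequality (2) holds with $m$ as in Theorem 3.1.*

*(ii) The function $\varphi$ is concave, nondecreasing and $1$-Lipschitz, and it vanishes exactly at $0$. In particular, $N$ is nonincreasing and convex.*

*(iii) Conversely, every function on $[0,\infty)$ with these four properties is a locally uniform limit of functions $\varphi$ of convex–concave games with a shared mini-batch. The threshold $b_0$ can be prescribed.*

Thus (ii) lists all closed, dimension-free constraints on the curve. The proof realizes $\varphi(s)=s$ exactly. In that case the SFO complexity $b/\log(b/b_0)$ is strictly concave for $b>e^2b_0$.

### 3.3 Existence and location of the critical batch size

The following consequence is proved in Appendix A.4.

**Theorem 3.3.** *The function $bN(b)$ has a unique minimizer $b^\star$ on $(b_0,\infty)$. With $m$ as in Theorem 3.1,*

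$$b^\star\le eb_0,\qquad N(b^\star)\le(m+1)N_\infty+m.$$

For one player the second bound is $2N_\infty+1$, in agreement with (1). For games, the factor $m+1$ is needed up to lower-order terms, as we show next.

## 4 Examples Attaining the Bounds

Put $\mu(k)=8k-16\sqrt k$, which is positive for $k\ge5$.

### 4.1 Shared mini-batch

The first example is constructed in Appendix A.5.

**Theorem 4.1.** *Let $k=\min\{\Theta,W\}\ge5$, and let $N_\infty,b_0>0$ be given. There is a convex–concave game with two samples and a shared mini-batch that has these values of $N_\infty$ and $b_0$ and satisfies*

$$N(b)\ge N_\infty\coth\frac{\log(b/b_0)}{\mu(k)}\qquad\text{for all }b>b_0.\tag{6}$$

Since $\coth y\ge0.82/(1-e^{-y})$, the bounds (2) and (6) agree within an absolute constant at every batch size when $k$ and $N_\infty$ are large.

Combining (6) with Theorem 3.3 and $\coth y\ge1/y$ gives

$$N(b^\star)\ge\mu(k)N_\infty,\qquad \log\frac{b^\star}{b_0}\ge\frac{\mu(k)N_\infty}{(8k+2)N_\infty+8k+1}.$$

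Hence $b^\star/b_0\to e$ as $k,N_\infty\to\infty$. Moreover, $N(b)\ge2N_\infty$ for all $b_0<b\le3^{\mu(k)/2}b_0$. Formula (1) places the end of this range at $2b_0$.

The effect persists under the assumptions of the source and at finite accuracy (Appendix A.6).

**Proposition 4.2.** *The game of Theorem 4.1 has the following properties.*

*(i) If $e(8k+2)(N_\infty+1)b_0<1$, then for every integer $b\ge1$ its iterates are bounded by a deterministic constant. Conditions (S1)–(S3), (A1)–(A2) and (C1)–(C3) of Sato and Iiduka then hold.*

*(ii) For $0<\epsilon<1$, the full-batch method needs at most $\lceil(2N_\infty+1)(\log\epsilon^{-2}+5k)\rceil$ steps.*

By (ii), (5) and (6), if $N_\infty\ge1$ and $b_0<b\le eb_0$, the full batch is faster by a factor $\Omega(\min\{k,\log\epsilon^{-1}\})$.

### 4.2 Independent mini-batches

The second example is constructed in Appendix A.7.

**Theorem 4.3.** *Let $\Theta,W\ge1$, $d\ge12$ and $N_\infty,b_0>0$. There is a sequence of two-sample zero-sum games on $\mathbb R^\Theta\times\mathbb R^W$, all with full-batch value $N_\infty$, such that:*

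*(i) with a shared mini-batch, $N(b)=N_\infty$ for every $b>0$;*

*(ii) with independent mini-batches, the thresholds converge to $b_0$, and for each $b>b_0$ the values $N(b)$ converge to a limit that is at least*

$$N_\infty\coth\frac{\log(b/b_0)}{\mu(\lfloor d/2\rfloor-1)}.$$

In these games, one shared sample per step achieves the full-batch rate. Independent sampling needs batches exponentially large in $d$ to reach half of that rate.

### 4.3 Optimality of the exponents

Suppose that (2) holds with exponent $m$ for all zero-sum games of given dimensions with a shared mini-batch. Multiply (2) and (6) by $\log(b/b_0)$ and let $b\downarrow b_0$. This gives $\mu(k)N_\infty\le m(N_\infty+1)$. Letting $N_\infty\to\infty$ yields $m\ge\mu(k)$.

For independent mini-batches, (2) passes to the limit in Theorem 4.3. The same argument gives

$$m\ge\mu(\lfloor d/2\rfloor-1)\ge4d-12-8\sqrt{2d}\ge4d-15\sqrt d.$$

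For $k<5$ or $d<12$, the corresponding lower bound is trivial. For one player, the scalar case $\rho(b)=\rho_\infty+(1-\rho_\infty)b_0/b$ gives $m\ge1$ in the same way. This proves the table in Section 1.3.1.

## 5 Conclusion

For the actual mean-square step count on quadratic games, the monotonicity and convexity of $N$ and the existence of a critical batch size all hold. The hyperbola (1), its two factors of $2$, and the convexity of the SFO complexity fail. The correct exponent is determined up to lower-order terms, and it depends on whether the players share their samples.

These results limit extensions of Sato and Iiduka's theorems. They do not contradict them, because those theorems concern an averaged residual. We do not treat adaptive preconditioners or learning rates retuned for each batch size. The games in Theorem 4.3 are ill-conditioned and are not claimed to be convex–concave. Whether that separation occurs for convex–concave games remains open.

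## A Appendix

We use the Perron–Frobenius theorem for cones (Berman and Plemmons, 1994, Chapter 1) in the following form. If a linear map on symmetric matrices preserves positive semidefiniteness, then its spectral radius is an eigenvalue. If it sends every nonzero positive semidefinite matrix to a positive definite one, then this eigenvalue is algebraically simple. In that case the map and its adjoint have positive definite eigenvectors for it.

### A.1 Lemmas

For $\Psi(z)=\sum_n\psi_nz^n$, write

$$\|\Psi\|_R^2=\sum_n|\psi_n|^2R^{2n}=\frac1{2\pi}\int_{-\pi}^\pi|\Psi(Re^{i\omega})|^2\,d\omega.$$

**Lemma A.1.** *Suppose that $\mathcal VX=(v^\top Xv)uu^\top$, and put $\Psi(z)=z\,v^\top(I-zM)^{-1}u$. If $0<R<1/\operatorname{spr}M$ and $\|\Psi\|_R^2=b>0$, then $\rho(b)=R^{-2}$.*

*Proof.* The map $T_b$ is a rank-one perturbation of $T_\infty$. A number $\lambda>\rho_\infty$ is therefore an eigenvalue of $T_b$ if and only if

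$$b=v^\top\big[(\lambda-T_\infty)^{-1}(uu^\top)\big]v=\sum_{n\ge0}(v^\top M^nu)^2\lambda^{-n-1}.$$

The right side is strictly decreasing in $\lambda$, so $R^{-2}$ is the only such eigenvalue. The spectral radius is itself an eigenvalue, and hence equals $R^{-2}$. ∎

The next lemma bounds the mean delay with which a perturbation returns through the dynamics.

**Lemma A.2.** *Let $A,B,C$ be real $d\times d$ matrices with $q=\operatorname{spr}A<1$, and put $H_n=CA^nB$. Then*

$$\sum_{n\ge0}(n+1)\|H_n\|_F^2\le\frac m{1-q^2}\sum_{n\ge0}\|H_n\|_F^2$$

*holds (i) with $m=4d$, and (ii) with $m=8k+1$ if $SA$ is symmetric and $C=B^\top S$.*

*Proof.* Let $\Lambda$ be a finite multiset in $\{|\lambda|\le q\}$ that is closed under conjugation. The Blaschke product

$$\Pi(z)=\prod_{\lambda\in\Lambda}\frac{z-\lambda}{1-\bar\lambda z}$$

has real Taylor coefficients. On the unit circle, $\Pi(e^{i\omega})=e^{i\gamma(\omega)}$, where

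$$\gamma'(\omega)=\sum_{\lambda\in\Lambda}\frac{1-|\lambda|^2}{|e^{i\omega}-\lambda|^2}\le|\Lambda|\frac{1+q}{1-q}\le\frac{4|\Lambda|}{1-q^2}.$$

Let $H(\omega)=\sum_{n\ge0}H_ne^{in\omega}$ and $K=e^{-i\gamma}H$. The Fourier coefficients of $K$ satisfy

$$\sum_{n\in\mathbb Z}\|K_n\|_F^2=\sum_{n\ge0}\|H_n\|_F^2,\qquad K_n=C\,\Pi(A)A^nB\quad(n\ge0).$$

Take the inner product of $-iH'=e^{i\gamma}(-iK')+\gamma'H$ with $H$ and integrate. Parseval's identity gives

$$\sum_{n\ge0}n\|H_n\|_F^2=\sum_{n\in\mathbb Z}n\|K_n\|_F^2+\frac1{2\pi}\int_{-\pi}^{\pi}\gamma'\|H\|_F^2\,d\omega.$$

Add the equality of norms and discard the terms with $n+1\le0$. This yields

$$\sum_{n\ge0}(n+1)\|H_n\|_F^2\le\sum_{n\ge0}(n+1)\|K_n\|_F^2+\frac{4|\Lambda|}{1-q^2}\sum_{n\ge0}\|H_n\|_F^2.\tag{7}$$

(i) Let $\Lambda$ be the spectrum of $A$ with multiplicity. Then $\Pi(A)=0$ by the Cayley–Hamilton theorem, and (7) is the claim.

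(ii) Replacing $S$ by $-S$ if necessary, assume that $S$ has $k$ negative eigenvalues. By continuity, we may also assume that $A$ has distinct eigenvalues. Indeed, the discriminant is a nonzero polynomial on the linear space $\{A:SA\text{ symmetric}\}$, which contains all diagonal matrices.

Now $\mathbb R^d$ is the $S$-orthogonal direct sum of the real eigenlines of $A$ and the invariant planes of its conjugate pairs. The form $x^\top Sx$ is nondegenerate on each summand. It is indefinite on each plane, since otherwise $A$ would have real eigenvalues there. The number of planes plus the number of negative lines is therefore $k$.

Let $\Lambda$ contain every nonreal eigenvalue once and the eigenvalue of every negative line twice. Then $|\Lambda|=2k$ and $\Pi\ge0$ on $(-1,1)$. Moreover, $\Pi(A)$ vanishes on the planes and the negative lines.

Normalize the remaining eigenvectors by $v_j^\top Sv_j=1$. Their spectral projections are $v_jv_j^\top S$. Hence, for $n\ge0$,

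$$K_n=\sum_j\lambda_j^nP_j,\qquad P_j=\Pi(\lambda_j)(B^\top Sv_j)(B^\top Sv_j)^\top\succeq0.$$

Since $\operatorname{tr}(P_iP_j)\ge0$ and $\lambda_i\lambda_j\le q^2$,

$$\sum_{n\ge0}(n+1)\|K_n\|_F^2=\sum_{i,j}\frac{\operatorname{tr}(P_iP_j)}{(1-\lambda_i\lambda_j)^2}\le\frac1{1-q^2}\sum_{i,j}\frac{\operatorname{tr}(P_iP_j)}{1-\lambda_i\lambda_j}.$$

The last sum is $\sum_{n\ge0}\|K_n\|_F^2$, which is at most $\sum_{n\ge0}\|H_n\|_F^2$. Substituting in (7) proves (ii). ∎

**Lemma A.3.** *Let $k\ge5$, $p=2k$ and $0<q<1$. Let $\ell$ be the least even integer with $\ell\ge\sqrt{2p}$, and put*

$$\chi(z)=\frac{z-q}{1-qz},\qquad \Psi_0(z)=\chi(z)^{p-\ell}\Big(\frac z{1-qz}\Big)^\ell.$$

*Then $\|\Psi_0\|_R^2\ge\chi(R)^{\mu(k)/2}\|\Psi_0\|_1^2$ for $1\le R<1/q$.*

*Proof.* Put $y=qR$ and $t(\omega)=(1-y)^2/|1-ye^{i\omega}|^2\in(0,1]$. The identity $|\chi(z)|^2-1=(|z|^2-1)(1-q^2)/|1-qz|^2$ gives

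$$|\chi(Re^{i\omega})|^2=1+(\chi(R)^2-1)t\ge\chi(R)^{2t}.$$

Let $J(y)=\|(1-yz)^{-\ell}\|_1^2$. This is increasing in $y$ by Parseval's identity, and $J(q)=\|\Psi_0\|_1^2$. Jensen's inequality for the density proportional to $t^\ell$ gives

$$\|\Psi_0\|_R^2\ge J(y)\,\chi(R)^{2(p-\ell)\bar t},\qquad \bar t=\frac{\int t^{\ell+1}d\omega}{\int t^\ell\,d\omega}.\tag{8}$$

To bound $\bar t$, substitute $e^{i\psi}=(e^{i\omega}-y)/(1-ye^{i\omega})$. Then $d\psi$ is a constant multiple of $t\,d\omega$, and

$$t=\frac{|1+ye^{i\psi}|^2}{(1+y)^2}=1-c\sin^2(\psi/2)=:\tau(\psi),\qquad c=\frac{4y}{(1+y)^2}.$$

Thus $\bar t=\nu_\ell/\nu_{\ell-1}$, where $\nu_j=\int_0^\pi\tau^j\,d\psi$. For $0\le\psi\le\pi$,

$$\tau(\psi/2)^2\ge1-2c\sin^2(\psi/4)\ge\tau(\psi).$$

Restricting the integral for $\nu_\ell$ to $[0,\pi/2]$ therefore gives $\nu_\ell\ge\nu_{\ell/2}/2$. The ratios $\nu_j/\nu_{j-1}$ are nondecreasing by the Cauchy–Schwarz inequality. Hence $\bar t^{\,\ell/2}\ge1/2$, and so $\bar t\ge1-2/\ell$. Finally,

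$$(p-\ell)(1-2/\ell)=p-(\ell-2)-2p/\ell\ge p-2\sqrt{2p}=\mu(k)/4.$$

Since $\chi(R)\ge1$, the claim follows from (8). ∎

### A.2 Proof of Theorem 3.1

The spectral radius is continuous. It therefore suffices to prove the theorem after adding $\eta(\operatorname{tr}X)I$ to $\mathcal VX$, where $\eta>0$.

Put $t=1/b$. The spectral radius $\rho$ of $T_\infty+t\mathcal V$ is now a simple eigenvalue, with right and left eigenvectors $X,Y\succ0$. It is differentiable in $t$, and $d\rho/dt=\langle Y,\mathcal VX\rangle/\langle Y,X\rangle$. Define

$$U=t\mathcal VX=(\rho-T_\infty)X,\qquad V=t\mathcal V^*Y=(\rho-T_\infty^*)Y.$$

Both matrices are positive definite. In particular, $T_\infty X\prec\rho X$, so $\rho>\rho_\infty$.

Let $A=M/\sqrt\rho$ and $B=U^{1/2}$, and choose $C$ with $C^\top C=V$. Expanding the resolvents gives

$$t\frac{d\rho}{dt}=\frac{\langle V,(\rho-T_\infty)^{-1}U\rangle}{\langle V,(\rho-T_\infty)^{-2}U\rangle}=\rho\,\frac{\sum_{n\ge0}\|CA^nB\|_F^2}{\sum_{n\ge0}(n+1)\|CA^nB\|_F^2}.\tag{9}$$

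In case (ii), $SM$ and every $SE_{n,j}$ are symmetric. It follows that

$$T_\infty^*(SXS)=S(T_\infty X)S,\qquad \mathcal V^*(SXS)=S(\mathcal VX)S.$$

The added term also satisfies the second identity. We may thus take $Y=SXS$. Then $V=SUS$, and we may take $C=B^\top S$.

In both cases, Lemma A.2 applies with $q^2=\rho_\infty/\rho$. By (9),

$$t\,\frac{d\rho}{dt}\ge\frac{\rho-\rho_\infty}{m}.$$

Hence $(\rho-\rho_\infty)^m/t$ is nondecreasing in $t$. ∎

### A.3 Proof of Theorem 3.2

Since $T_b$ preserves the semidefinite order, $\rho(b)=\lim_n(\operatorname{tr}T_b^nI)^{1/n}$. Moreover,

$$\operatorname{tr}T_b^nI=\sum_{j=0}^nc_{n,j}b^{-j},\qquad c_{n,j}\ge0.\tag{10}$$

Thus the continuous function $\rho$ is nonincreasing. Consequently $\rho(b_0)=1$, and $\rho(b)<1$ for $b>b_0$.

(i) Theorem 3.1 gives

$$1-\rho(b)\ge(1-\rho_\infty)\big(1-(b_0/b)^{1/m}\big).$$

Now use $N(b)\le1/(1-\rho(b))$ and $1/(1-\rho_\infty)\le N_\infty+1$.

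(ii) By (10), $-n^{-1}\log\operatorname{tr}T_b^nI$ is a concave function of $\log b$ with slopes in $[0,1]$. These properties pass to the limit. It follows that $1/N$ is positive, nondecreasing and concave in $b$, so $N$ is convex.

(iii) On a compact interval, a piecewise linear interpolant of the target function is a minimum of finitely many lines $\sigma s+c$. Their slopes lie in $[0,1]$, their intercepts are nonnegative, and one intercept is zero. After a small perturbation, every slope is a rational number $j/n\in(0,1]$.

For one such line, let $A$ be an $n\times n$ weighted cyclic shift. Give $j$ of its edges independent, equiprobable weights $\pm a$, where $a^2=b_0e^{-c/\sigma}$. Give the other edges weight $1$. Then $T_b^nI=(a^2/b)^jI$, and hence $-\log\rho(b_0e^s)=\sigma s+c$. The same holds for $A^\top$.

The matrix $\operatorname{diag}(A,A^\top)$ becomes symmetric when multiplied on the left by $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. Its mean is nilpotent and has norm at most one. By (4), it defines a convex–concave game.

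Take the direct sum of these games over all the lines. Mean-square errors add over the blocks, so the resulting $\varphi$ is the minimum of the lines. ∎

### A.4 Proof of Theorem 3.3

We minimize the convex function $s-\log\varphi(s)$ on $(0,\infty)$. It tends to infinity at both ends because $\varphi(s)\le s$. Its minimizers are characterized by

$$\varphi'_+(s)\le\varphi(s)\le\varphi'_-(s).\tag{11}$$

Suppose that $s_1<s_2$ both satisfy (11). Then $\varphi(s_2)\le\varphi'_-(s_2)\le\varphi'_+(s_1)\le\varphi(s_1)$. But $\varphi'_-(s_2)>0$ and concavity force $\varphi(s_2)>\varphi(s_1)$. The minimizer $s^\star$ is therefore unique.

Concavity and (11) give $\varphi(s^\star)\ge s^\star\varphi'_-(s^\star)\ge s^\star\varphi(s^\star)$. Hence $s^\star\le1$.

Put $r=\varphi(s^\star)$. Taking right derivatives in Theorem 3.1 and using (11), we obtain

$$r\ge\varphi'_+(s^\star)\ge\frac{1-\rho_\infty e^r}{m}.$$

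If $\rho_\infty=0$, this says $N(b^\star)\le m$. Otherwise put $g=1/N_\infty-r\ge0$. Since $1-e^{-g}\ge g/(1+g)$, we have $g/r\le m(1+1/N_\infty)$. This rearranges to $N(b^\star)\le(m+1)N_\infty+m$. ∎

### A.5 Proof of Theorem 4.1

Put $q=e^{-1/(2N_\infty)}$, and take $p,\ell,\chi,\Psi_0$ from Lemma A.3. On $\mathbb R^p$, let $Z$ be the nilpotent shift $e_j\mapsto e_{j+1}$. Let $F$ be the reversal $e_j\mapsto e_{p+1-j}$, which has signature $(k,k)$. For every polynomial $g$, we have $g(Z)^\top F=Fg(Z)$. Define

$$M=(qI+Z)(I+qZ)^{-1},\qquad u=(I+qZ)^{\ell/2-1}e_1,\qquad v=cFu,$$

with $c>0$ to be chosen.

Both $FM$ and $Fuv^\top$ are symmetric. Also $\|M\|\le1$, because

$$\|(qI+Z)x\|^2-\|(I+qZ)x\|^2=(1-q^2)(\|Zx\|^2-\|x\|^2)\le0.$$

By (4), the two matrices $M\pm uv^\top$ define a convex–concave game. The remaining $d-p$ coordinates receive the update matrix $0$. Since $\operatorname{spr}M=q$, the full-batch value is $N_\infty$.

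We now compute the function $\Psi$ of Lemma A.1. We have

$$(I-zM)^{-1}=\frac{I+qZ}{1-qz}\sum_{j=0}^{p-1}\chi(z)^jZ^j.$$

For a polynomial $g$, the number $e_1^\top Fg(Z)e_1$ is the coefficient of $Z^{p-1}$ in $g$. Applying this to $(I+qZ)^{\ell-1}\sum_j\chi^jZ^j$ gives

$$\Psi(z)=\frac{cz}{1-qz}\,\chi^{p-\ell}(\chi+q)^{\ell-1}=c(1-q^2)^{\ell-1}\Psi_0(z),$$

where we used $\chi+q=(1-q^2)z/(1-qz)$.

The quantity $\|\Psi\|_R^2$ increases continuously from $0$ to $\infty$ on $0<R<1/q$. Choose $c$ so that $\|\Psi\|_1^2=b_0$. By Lemma A.1, the threshold is $b_0$. For $b>b_0$, we have $b=\|\Psi\|_R^2$ with $R=e^{1/(2N(b))}$. Lemma A.3 then gives

$$\log(b/b_0)\ge\tfrac12\mu(k)\log\chi(R).$$

By the concavity of $\tanh$ on $[0,\infty)$,

$$\frac{\chi(R)-1}{\chi(R)+1}=\frac{(R-1)(1+q)}{(R+1)(1-q)}=\frac{\tanh(1/(4N(b)))}{\tanh(1/(4N_\infty))}\ge\frac{N_\infty}{N(b)}.$$

Hence $\log(b/b_0)\ge\mu(k)\operatorname{artanh}(N_\infty/N(b))$, which is (6). ∎

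### A.6 Proof of Proposition 4.2

(i) Let $h_n=v^\top M^nu$ and $R=\rho(eb_0)^{-1/2}$. The Cauchy–Schwarz inequality and (2) give

$$\Big(\sum_n|h_n|\Big)^2\le\frac{\|\Psi\|_R^2}{R^2-1}\le eb_0N(eb_0)\le eb_0(8k+2)(N_\infty+1)<1.$$

The iteration is $x_{n+1}=Mx_n+\xi_ns_nu$, where $s_n=v^\top x_n$ and $|\xi_n|\le1$. Thus

$$s_n=v^\top M^nx_0+\sum_{j<n}h_{n-1-j}\xi_js_j.$$

By induction, $|s_n|\le\sup_j|v^\top M^jx_0|/(1-\sum_j|h_j|)$. Since $\sum_n\|M^n\|<\infty$, the iterates have a deterministic bound. This gives (C3), (C2) and the variance bound in (S2). The remaining conditions hold by construction.

(ii) Conjugation by $\operatorname{diag}(1,3^{-1},\dots,3^{1-p})$ turns $Z$ into $Z/3$. Von Neumann's inequality states that $\|g(Z)\|\le\max_{|z|\le1}|g(z)|$ when $\|Z\|\le1$ and $g$ is analytic near the closed unit disc. The conjugated matrix $M$ therefore has norm at most

$$\frac{3q+1}{3+q}\le1-\frac{1-q}2.$$

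Hence $\|M^n\|^2\le9^pe^{-n(1-q)}$. It remains to use $9^p\le e^{5k}$ and $1/(1-q)\le2N_\infty+1$. ∎

### A.7 Proof of Theorem 4.3

Take $q,p,\ell,\Psi$ from Appendix A.5, with $\lfloor d/2\rfloor-1$ in place of $k$. Then $p\le d-2$, and for a constant $c'>0$,

$$\Psi(z)=c'\,\frac{z^\ell(z-q)^{p-\ell}}{(1-qz)^p}.$$

*Construction.* Choose distinct $\lambda_1,\dots,\lambda_p\in(0,q]$ with $\lambda_1=q$. Partial fractions give real numbers $v_j$ such that

$$\Psi_\lambda(z):=c'\,\frac{z^\ell(z-q)^{p-\ell}}{\prod_j(1-\lambda_jz)}=z^2\sum_j\frac{v_j}{1-\lambda_jz}.$$

If $p<d-2$, append $\lambda_{p+1}=v_{p+1}=0$. Put $D=\operatorname{diag}(\lambda_j)$, $v=(v_j)$ and $u=(1,\dots,1)^\top$.

Use orthonormal coordinates that start with $(\theta_1+w_1)/\sqrt2$ and end with $(\theta_1-w_1)/\sqrt2$. The other $d-2$ original coordinates lie between them and have a diagonal sign matrix $S'$. In these coordinates,

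$$S=\begin{pmatrix}0&0&1\\0&S'&0\\1&0&0\end{pmatrix}.$$

For $\eta>0$, define

$$M=\begin{pmatrix}0&0&0\\u/\eta&D&0\\0&u^\top S'/\eta&0\end{pmatrix},\qquad E=\sqrt2\,\eta\begin{pmatrix}0&0&0\\S'v&0&0\\0&v^\top&0\end{pmatrix}.$$

Both $SM$ and $SE$ are symmetric. By (4), the matrices $M\pm E$ define a zero-sum game, and $\operatorname{spr}M=q$.

(i) Conjugate $M$ and $E$ by $\operatorname{diag}(1,\delta I,\delta^2)$. This does not change $\rho(b)$ for a shared mini-batch. As $\delta\to0$, the two matrices tend to $\operatorname{diag}(0,D,0)$ and $0$. Hence $\rho(b)=q^2$.

(ii) The projections onto the players' coordinates are $P_\pm=(I\pm S)/2$. With independent mini-batches, the noise of one sample pair is $\xi P_+E+\xi'P_-E$, where $\xi,\xi'$ are independent signs. Therefore

$$\mathcal VX=\tfrac12EXE^\top+\tfrac12(SE)X(SE)^\top.$$

Conjugate by $\Gamma=\operatorname{diag}(\eta^{-1},I,\eta)$. As $\eta\to0$,

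$$\Gamma M\Gamma^{-1}=\begin{pmatrix}0&0&0\\u&D&0\\0&u^\top S'&0\end{pmatrix},\qquad \Gamma E\Gamma^{-1}\to0,\qquad \Gamma SE\Gamma^{-1}\to\sqrt2\begin{pmatrix}0&v^\top&0\\0&0&0\\0&0&0\end{pmatrix}.$$

The limiting second-moment map has the form in Lemma A.1, with input vector $(1,0,0)$ and output vector $(0,v,0)$. Its function is $z^2v^\top(I-zD)^{-1}u=\Psi_\lambda(z)$. By continuity of the spectral radius, $\rho(b)\to R^{-2}$, where $R$ solves $\|\Psi_\lambda\|_R^2=b$.

Now let all of $\lambda_1,\dots,\lambda_p$ tend to $q$. Then $\|\Psi_\lambda\|_R\to\|\Psi\|_R$ for every $R<1/q$. These functions of $R$ are continuous and strictly increasing from $0$ to $\infty$, so their inverses converge.

A diagonal choice of $(\lambda,\eta)$ gives a sequence of games whose rates converge, at every rational $b>0$, to the rate of the game in Appendix A.5. All the rates are monotone, and the limit is continuous and strictly decreasing. Convergence therefore holds for every $b>0$, and the thresholds converge to $b_0$. Applying (6) to the limit completes the proof. ∎
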